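\documentclass[letterpaper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for the Inexact-Proximal Accelerated Gradient Method in Stochastic Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projections onto nonlinear constraints can seldom be computed exactly. For stochastic nonconvex problems with such constraints, Boroun and Jalilzadeh introduced an accelerated gradient method with two inexact proximal steps per iteration and bounded its expected stationarity residual. In this paper, we prove their theorem from a single inequality for one of the two steps. The other step is not analyzed, since it suffices that its output be bounded. The proof uses no approximate subgradients, no distance potential and no unbiasedness of the sampled gradients, and it improves every term of the original bound. As a consequence, the number of inner iterations needed to reach a squared residual of $\epsilon$ drops from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-3/2})$, with the same $\mathcal O(\epsilon^{-2})$ gradient samples.
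\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
Many learning and resource allocation tasks ask for a decision that obeys known convex restrictions and performs well under a nonconvex loss accessible only through samples. They lead to the problem
\begin{align}\label{p0}
\min_{x\in X}\ f(x)\triangleq\E[F(x,\zeta)]\qquad\mbox{s.t.}\quad \phi_i(x)\le 0,\quad i=1,\dots,m,
\end{align}
in which $\zeta$ is a random vector, $f$ is smooth, $X\subset\R^n$ is compact and convex, and each $\phi_i:\R^n\to\R$ is convex. This is an instance of the composite problem
\begin{align}\label{p1}
\min_{x\in\R^n}\ g(x)\triangleq f(x)+h(x),
\end{align}
with $h:\R^n\to\R\cup\{+\infty\}$ proper, closed and convex: take for $h$ the indicator function of the feasible set $\Theta$ of \eqref{p0}. First-order methods access $h$ through the map
\begin{align}\label{prox}
\prox_{\gamma h}(y)\triangleq\argmin_{u\in\R^n}\Big\{h(u)+\tfrac1{2\gamma}\|u-y\|^2\Big\},
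\end{align}
which usually has to be approximated by an inner algorithm. The inexact-proximal accelerated gradient (IPAG) method of Boroun and Jalilzadeh \cite{BJ} allows for this. Their main result, \cite[Theorem 1]{BJ}, quantifies the effect of the proximal errors and yields an $\mathcal O(1/T)$ rate after $T$ iterations. Our purpose is to give a short proof of that theorem, including its constants.

We first fix the notation and review the arguments that precede ours.

\subsection{Notations}
The norm is Euclidean, $\mathcal B(s)$ is the closed ball of radius $s$ about the origin, and $\dom h=\{u\mid h(u)<\infty\}$. We write $x^*$ for a minimizer of \eqref{p1}, $\Pi_\Theta$ for the projection onto $\Theta$, and $[a]_+$ for the positive part of $a\in\R$. Results of \cite{BJ} are numbered as in its arXiv version.

\subsection{Related Works}
With exact proximal steps, IPAG is the accelerated method of Ghadimi and Lan \cite{GL}. Their analysis couples the optimality conditions of the two proximal steps so that the squared distances from an auxiliary sequence to $x^*$ telescope. For convex problems, Schmidt, Le Roux and Bach \cite{SLB} handled proximal errors by means of approximate subgradients. The proof in \cite{BJ}, which is the only proof of the theorem known to us, merges these two techniques. It carries an error vector for each step through the coupling, and cancels a noise term by conditioning. In the deterministic regime, Drusvyatskiy and Paquette \cite{DP} studied inexact accelerated prox-linear methods. Liang, Monteiro and Sim \cite{LMS} analyzed a nonconvex version of FISTA through a model function evaluated at the last iterate and at $x^*$, again with a telescoping distance term.

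The tools used below come from the theory of the unaccelerated method. Our Lemma \ref{main lemma} is a perturbed form of the proximal-gradient inequality of Beck and Teboulle \cite[Lemma 2.3]{BT}. Related nonconvex estimates appear in \cite{GLZ,RSPS} for sampled gradients and in \cite{Gu} for inexact proximal maps. Testing a proximal step against a mixture of the last iterate and a minimizer is also a classical device, see Nesterov \cite{Nes}, and our weights are those of \cite{GL}. Finally, \cite{WCP,KMT} absorb extrapolation into a descent inequality when it is a suitably small multiple of the previous displacement.

\subsection{Contributions}
We show that the coupling of the two proximal steps is unnecessary for \cite[Theorem 1]{BJ}. Because the iterates are bounded, the point at which iteration $k$ samples the gradient lies within $\mathcal O(1/k)$ of the preceding proximal-gradient iterate, whatever the auxiliary sequence does. One inequality for the proximal-gradient step and one telescoping sum of objective values therefore suffice. Both hold along each sample path, so only a second moment of the noise is needed. The resulting bound has smaller constants than that of \cite{BJ}, does not involve the error of the auxiliary step, and weights the other proximal error less by a factor of order $k$.

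The hypotheses are listed next. Section \ref{conv} contains the proof and the resulting complexity, and Section \ref{const opt} applies them to problem \eqref{p0}. Numerical experiments with IPAG can be found in \cite{BJ}.

\subsection{Assumptions and Definitions}
As in \cite{SLB,BJ}, proximal errors are measured in objective value.
\begin{definition}\label{def}
For $\rho\in[0,\infty)$, a point $\tilde x$ is a $\rho$-approximation of $\prox_{\gamma h}(y)$ if
\[
h(\tilde x)+\tfrac1{2\gamma}\|\tilde x-y\|^2\le h(u)+\tfrac1{2\gamma}\|u-y\|^2+\rho\qquad\mbox{for all }u\in\R^n.
\]
In particular, $\tilde x\in\dom h$.
\end{definition}
At iteration $k$ the method averages $N_k$ sampled gradients at a point $z_k$. We write this average as $\nabla f(z_k)+\bar\xi_k$.
\begin{assumption}\label{assump1}
There are constants $L,C>0$ and $\ell,\tau\ge0$ with the following properties.
\begin{itemize}
\item[(i)] The function $f$ is continuously differentiable, and for all $u,z\in\R^n$,
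\[
-\tfrac\ell2\|u-z\|^2\le f(u)-f(z)-\langle\nabla f(z),u-z\rangle\le\tfrac L2\|u-z\|^2.
\]
\item[(ii)] $\prox_{\gamma h}(y)\in\mathcal B(C)$ for all $\gamma>0$ and $y\in\R^n$.
\item[(iii)] $\E[\|\bar\xi_k\|^2]\le\tau^2/N_k$ for all $k\ge1$.
\end{itemize}
\end{assumption}
These conditions are contained in \cite[Assumption 1]{BJ}, where the two function values in (i) are interchanged by a misprint. The remaining hypotheses of \cite{BJ} (unbiased samples, a Slater point and a rate for the inner algorithm) are not needed for the theorem.

\section{CONVERGENCE ANALYSIS}\label{conv}
Algorithm \ref{alg1} is the IPAG method with the parameters of \cite[Theorem 1]{BJ}, which we keep throughout:
\[
\alpha_k=\tfrac2{k+1},\qquad \gamma_k=\tfrac k{4L},\qquad \lambda=\tfrac1{2L},\qquad \Gamma_k=\tfrac2{k(k+1)},\qquad N_k=k+1.
\]

\begin{algorithm}[htbp]
\caption{IPAG \cite{BJ}}\label{alg1}
{\bf input:} $x_0,y_0\in\R^n$ and an inner algorithm $\mathcal M$;\\
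{\bf for} $k=1,\dots,T$ {\bf do}\\
\mbox{(1)}\quad $z_k=(1-\alpha_k)y_{k-1}+\alpha_kx_{k-1}$;\\
\mbox{(2)}\quad run $q_k$ steps of $\mathcal M$ to get an $e_k$-approximation $x_k$ of $\prox_{\gamma_kh}\big(x_{k-1}-\gamma_k(\nabla f(z_k)+\bar\xi_k)\big)$;\\
\mbox{(3)}\quad run $p_k$ steps of $\mathcal M$ to get a $\rho_k$-approximation $y_k$ of $\prox_{\lambda h}\big(z_k-\lambda(\nabla f(z_k)+\bar\xi_k)\big)$;\\
{\bf end for}\\
{\bf output:} $z_N$, where $N\in\{\lfloor T/2\rfloor,\dots,T\}$ is drawn independently of the run, with $\mathbb P(N=k)$ proportional to $\frac{1-L\lambda}{16\lambda\Gamma_k}$, that is, to $k(k+1)$.
\end{algorithm}

Let $\hat y_k^r\triangleq\prox_{\lambda h}(z_k-\lambda\nabla f(z_k))$ be the exact, noise-free step from $z_k$, and let $\hat y_k$ be any $\rho_k$-approximation of it. The point $z_k$ is stationary for \eqref{p1} exactly when $\hat y_k^r=z_k$. The residual to be bounded is
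\[
R_k\triangleq\|\hat y_k-z_k\|^2+\|\hat y_k^r-z_k\|^2.
\]

\begin{remark}\label{rem bound}
Assumption \ref{assump1}(ii) implies $\dom h\subseteq\mathcal B(C)$. Indeed, for $u\in\dom h$, definition \eqref{prox} gives $\|\prox_{\gamma h}(u)-u\|^2\le2\gamma\,(h(u)-\min_{\mathcal B(C)}h)$, which tends to $0$ with $\gamma$. Hence $x^*$ exists, $\|x^*\|\le C$, and there are constants such that
\[
\|x_k\|\le B_1,\qquad\|y_k\|\le B_2,\qquad\|z_k\|\le B_3\qquad\mbox{for all }k\ge1.
\]
For example, $B_1=B_2=C$ and $B_3=\max\{C,\|x_0\|\}$ will do. We fix any such constants and, as in \cite{BJ}, put $B\triangleq B_1^2+B_2^2+B_3^2+C^2$.
\end{remark}

The following lemma concerns step (3) alone.

\begin{lemma}\label{main lemma}
Under Assumption \ref{assump1}, for every $k\ge1$ and every $u\in\dom h$,
\begin{align}\label{one step}
LR_k\le10\,[g(u)-g(y_k)]+5(2L+\ell)\|u-z_k\|^2+23\rho_k+\tfrac{20}L\|\bar\xi_k\|^2.
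\end{align}
\end{lemma}

\begin{proof}
We drop the index $k$ and set $Q(v)\triangleq f(z)+\langle\nabla f(z),v-z\rangle+L\|v-z\|^2+h(v)$. By Assumption \ref{assump1}(i),
\begin{align}\label{sandwich}
g(v)+\tfrac L2\|v-z\|^2\le Q(v)\le g(v)+\big(L+\tfrac\ell2\big)\|v-z\|^2.
\end{align}
Up to additive constants, $Q$ is the proximal objective defining $\hat y^r$ and $\hat y$, while $Q+\langle\bar\xi,\cdot\rangle$ is the one defining $y$. Put $\delta\triangleq Q(y)-Q(\hat y^r)$. Since $Q$ is $2L$-strongly convex with minimizer $\hat y^r$,
\begin{align}\label{growth}
L\|\hat y-\hat y^r\|^2\le\rho,\qquad L\|y-\hat y^r\|^2\le\delta.
\end{align}
The definition of $y$, Young's inequality and \eqref{growth} give
\begin{align}\label{delta}
\delta\le\rho+\langle\bar\xi,\hat y^r-y\rangle\le\rho+\tfrac1L\|\bar\xi\|^2+\tfrac14\delta,
\qquad\mbox{so}\qquad
\delta\le\tfrac43\big(\rho+\tfrac1L\|\bar\xi\|^2\big).
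\end{align}
Now write $\hat y-z=(\hat y-\hat y^r)+(\hat y^r-y)+(y-z)$ and $\hat y^r-z=(\hat y^r-y)+(y-z)$. Then
\begin{align*}
LR&\le3L\|\hat y-\hat y^r\|^2+5L\|\hat y^r-y\|^2+5L\|y-z\|^2&&\mbox{by Cauchy--Schwarz,}\\
&\le3\rho+5\delta+10\,[Q(y)-g(y)]&&\mbox{by \eqref{growth} and \eqref{sandwich},}\\
&\le3\rho+15\delta+10\,[Q(u)-g(y)]&&\mbox{as }Q(y)=\min Q+\delta.
\end{align*}
Bounding $\delta$ by \eqref{delta} and $Q(u)$ by \eqref{sandwich} yields \eqref{one step}.
\end{proof}

The theorem follows by taking $u=x^*$ and $u=y_{k-1}$.

\begin{theorem}\label{th1}
Under Assumption \ref{assump1}, for every $T\ge1$, Algorithm \ref{alg1} satisfies
\begin{align}\label{new bound}
\E[R_N]\le\frac{T+1}{T^2}\Big(100B+\frac{50\ell B}L+\frac{40\tau^2}{L^2}\Big)+\frac{184}{LT^3}\sum_{k=1}^T\frac{\E[\rho_k]}{\Gamma_k}.
\end{align}
In particular, the bound of \cite[Theorem 1]{BJ} holds:
\begin{align}\label{old bound}
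\E[R_N]\le\frac{128}{LT^3}\bigg[2BT(T+1)\Big(\frac\ell4+\frac{13\tau^2}{64LB}+4L\Big)+\sum_{k=1}^T\frac{2e_k+(1+k)\rho_k+4L^2\rho_k}{\Gamma_k}\bigg],
\end{align}
where $e_k$ and $\rho_k$ stand for their expectations if they are random.
\end{theorem}

\begin{proof}
By Remark \ref{rem bound}, $\|x^*-z_k\|^2\le2B$. For $k\ge2$, step (1) and the inequality $8(k-1)\le(k+1)^2$, which is $(k-3)^2\ge0$, give
\[
(k-1)\|y_{k-1}-z_k\|^2=\tfrac{4(k-1)}{(k+1)^2}\|x_{k-1}-y_{k-1}\|^2\le B.
\]
Let $\Delta_k\triangleq g(y_k)-g(x^*)\ge0$ for $k\ge1$, and $\Delta_0\triangleq0$. Add $2k$ times \eqref{one step} with $u=x^*$ to $k(k-1)$ times \eqref{one step} with $u=y_{k-1}$, omitting the latter when $k=1$. This gives
\[
k(k+1)LR_k\le10\big[(k-1)k\Delta_{k-1}-k(k+1)\Delta_k\big]+25(2L+\ell)Bk+k(k+1)\big(23\rho_k+\tfrac{20}L\|\bar\xi_k\|^2\big).
\]
Over $k=1,\dots,T$, the terms in square brackets sum to $-T(T+1)\Delta_T\le0$. Since $(k+1)\E[\|\bar\xi_k\|^2]\le\tau^2$, we obtain
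\begin{align}\label{summed}
L\sum_{k=1}^Tk(k+1)\E[R_k]\le\frac{T(T+1)}2\Big(25(2L+\ell)B+\frac{20\tau^2}L\Big)+46\sum_{k=1}^T\frac{\E[\rho_k]}{\Gamma_k}.
\end{align}
Moreover, $\sum_{k=\lfloor T/2\rfloor}^Tk(k+1)\ge\int_{T/2}^Tt^2\,dt\ge T^3/4$, so $\mathbb P(N=k)\le4k(k+1)/T^3$. Multiplying \eqref{summed} by $4/(LT^3)$ proves \eqref{new bound}.

When \eqref{old bound} is expanded, the constants $100$, $50$, $40$ and $184$ of \eqref{new bound} are replaced by $1024$, $64$, $52$ and $128(1+k+4L^2)\ge256$, and nonnegative terms in $e_k$ are added. Hence \eqref{new bound} implies \eqref{old bound}.
\end{proof}

\begin{remark}
The proof applies to any sequence $\{x_k\}\subset\dom h$. This includes $x_k=y_k$, for which IPAG is the plain proximal-gradient method. The coupling of steps (2) and (3) is what gives the $\mathcal O(1/T^3)$ rate of \cite{GL} for convex $f$ with exact gradients and proximal maps, and our argument does not recover that rate. It is not part of \eqref{old bound} either, since that bound exceeds $1024B/T$ even when $\ell=\tau=e_k=\rho_k=0$.
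\end{remark}

We next turn the theorem into a complexity bound. In \cite[Corollary 1]{BJ} the inner algorithm attains $\rho_k=\lambda(b_1\|y_{k-1}-\tilde y_k\|^2+b_2)/p_k^2$, where $b_1,b_2$ are constants and $\tilde y_k$ is the exact solution in step (3). The numerator is bounded by Remark \ref{rem bound}, so the following statement covers that setting.

\begin{corollary}\label{cor1}
Let Assumption \ref{assump1} hold, and let $\E[\rho_k]\le b/p_k^2$ for a constant $b$. If $p_k\ge\sqrt{k+1}$ and $x_k\in\dom h$ for all $k\ge1$, then
\[
\E[R_N]\le\frac DT,\qquad D\triangleq200B+\frac{100\ell B+92b}L+\frac{80\tau^2}{L^2}.
\]
Thus $\E[R_N]\le\epsilon$ is reached with $\mathcal O(\epsilon^{-2})$ gradient samples. For $p_k=\lceil\sqrt{k+1}\,\rceil$ and $q_k=1$, it is reached with $\mathcal O(\epsilon^{-3/2})$ steps of $\mathcal M$ in total.
\end{corollary}

\begin{proof}
We have $\E[\rho_k]/\Gamma_k\le bk/2$, so the last term of \eqref{new bound} is at most $46b(T+1)/(LT^2)$. The bound follows from $T+1\le2T$. For the counts, take $T=\lceil D/\epsilon\rceil$ and note that $\sum_{k=1}^TN_k=T(T+3)/2$ and $\sum_{k=1}^T(\lceil\sqrt{k+1}\,\rceil+1)=\mathcal O(T^{3/2})$.
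\end{proof}

The schedule $p_k=k+1$, $q_k=k$ of \cite{BJ} also satisfies the hypotheses, at a cost of order $\epsilon^{-2}$ inner steps. It remains to return to problem \eqref{p0}.

\subsection{Constrained Optimization}\label{const opt}
Let $h$ be the indicator function of $\Theta$. Assumption \ref{assump1}(ii) then holds because $X$ is compact, and each proximal step minimizes a function $\psi(u)=\frac1{2\gamma}\|u-y\|^2$ over $\Theta$. Call a point $\hat x\in X$ \emph{$\eta$-accurate} if $\psi(\hat x)\le\min_\Theta\psi+\eta$ and $[\phi_i(\hat x)]_+\le\eta$ for all $i$. Primal-dual methods such as \cite{HA} produce points of this kind, whereas Definition \ref{def} requires feasibility. The remedy in \cite[Algorithm 2]{BJ} uses a point $x^\circ\in X$ with $s\triangleq\min_i\{-\phi_i(x^\circ)\}>0$ and replaces $\hat x$ by
\begin{align}\label{restore}
\tilde x=\kappa x^\circ+(1-\kappa)\hat x,\qquad\kappa=\max_i\frac{[\phi_i(\hat x)]_+}{[\phi_i(\hat x)]_+-\phi_i(x^\circ)}.
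\end{align}
For completeness we prove \cite[Lemma 5]{BJ}, with an explicit constant.

\begin{lemma}\label{feasible}
If $\hat x$ is $\eta$-accurate, then $\tilde x$ is a $\rho$-approximation of $\Pi_\Theta(y)$ with $\rho=\eta\,(1+\psi(x^\circ)/s)$.
\end{lemma}

\begin{proof}
We have $0\le\kappa\le\min\{1,\eta/s\}$, so $\tilde x\in X$. By convexity and the choice of $\kappa$, $\phi_i(\tilde x)\le\kappa\phi_i(x^\circ)+(1-\kappa)[\phi_i(\hat x)]_+\le0$ for all $i$, so $\tilde x\in\Theta$. As $\psi$ is convex and nonnegative, $\psi(\tilde x)\le\kappa\psi(x^\circ)+\psi(\hat x)\le\min_\Theta\psi+\rho$.
\end{proof}

As in \cite{BJ}, we assume an $\mathcal O(1/t^2)$ rate for the inner algorithm, with a constant independent of $k$.

\begin{corollary}\label{cor2}
Let Assumption \ref{assump1} hold for problem \eqref{p0}, and let $x_0=y_0\in\Theta$. Suppose that $\mathcal M$ returns points of $X$ and that, for a constant $a$, its output in step (3) is $(a/p_k^2)$-accurate. Run Algorithm \ref{alg1} with $p_k=\lceil\sqrt{k+1}\,\rceil$ and $q_k=1$, applying \eqref{restore} to each output of $\mathcal M$. Then all iterates lie in $\Theta$, and
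\[
\E\big[\|z_N-\Pi_\Theta(z_N-\lambda\nabla f(z_N))\|^2\big]\le\epsilon
\]
is reached with $\mathcal O(\epsilon^{-2})$ gradient samples and $\mathcal O(\epsilon^{-3/2})$ steps of $\mathcal M$.
\end{corollary}

\begin{proof}
Lemma \ref{feasible} places $x_k$ and $y_k$ in $\Theta$, and $z_k\in\Theta$ by convexity. It also allows us to take
\[
\rho_k=\frac a{p_k^2}\Big(1+\frac Ls\big\|x^\circ-z_k+\lambda(\nabla f(z_k)+\bar\xi_k)\big\|^2\Big).
\]
Since $\Theta$ is compact, $\nabla f$ is continuous and $\E[\|\bar\xi_k\|^2]\le\tau^2$, we have $\E[\rho_k]\le b/p_k^2$ for a constant $b$. Corollary \ref{cor1} now applies, and $\hat y_N^r=\Pi_\Theta(z_N-\lambda\nabla f(z_N))$.
\end{proof}

\end{document}
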